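# Expanding Supplementary Network Coverage: Exact Worst-Case Adoption Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joe-Wong, Sen and Ha showed that a wireless service provider (WSP) can lose subscribers by expanding a supplementary network, even when it re-optimizes its prices. We determine how large this loss can be. We first assume regular valuations and revenue-maximizing prices, and let $r$ be the ratio of the highest to the lowest technology quality. With one supplementary technology and linear congestion, total adoption falls by a factor of at most $(1+\sqrt r)^2/(4\sqrt r)$, which is tight for every regular distribution. We then allow several technologies with nested coverage areas. Over all numbers of technologies and all regular distributions, the worst-case factor for linear congestion is exactly $(3+\sqrt r)/2$. We also find the exact factor for every scale-invariant family of continuous marginal congestion costs that increase from zero. Without regularity, or without nesting, the factor is unbounded. Finally, with one supplementary technology, fixed prices and a nonnegative add-on charge, the worst-case factor equals the factor by which coverage grows.

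## I. Introduction

A supplementary technology such as WiFi improves on a base technology such as 3G wherever it is available, so wider coverage might be expected to attract more customers. Joe-Wong, Sen and Ha [1] showed that congestion can reverse this effect. In their model, total adoption may decrease with coverage both at fixed prices [1, Result 1] and at revenue-maximizing prices [1, Result 4]. The second case matters to regulators: an expansion that raises a WSP's revenue can leave fewer people with any service at all.

The results of [1] give conditions under which adoption falls, but they do not bound the fall. We find its worst case, both in their model and in an extension to many technologies. Writing $r>1$ for the ratio of the highest to the lowest quality, we answer the following questions.

- *How many subscribers can the expansion of a single network cost?* With regular valuations, linear congestion and revenue-maximizing prices, at most a fraction $(\sqrt r-1)^2/(\sqrt r+1)^2$ of them. This is tight even for uniform valuations (Theorem 1). For the value $r=2$ in the revenue simulations of [1], the fraction is below 3%.
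- *Does the guarantee survive if prices stay fixed?* It does not. For a nonnegative add-on charge, the worst-case factor of decrease equals the factor of coverage growth, whatever $r$ is (Result 1).
- *Do more technologies make the loss worse?* They do, but the loss stays bounded if coverage areas are nested, valuations are regular and prices maximize revenue. For linear congestion, the worst-case factor over all such markets is exactly $(3+\sqrt r)/2$. More than half of the subscribers can therefore leave, however close the qualities are. Our main result gives the exact factor for every scale-invariant family of congestion costs in our model (Theorem 2).
- *Are regularity and nesting needed?* If either is dropped, the factor is unbounded for every $r>1$, even with linear congestion (Result 3).

Section II reviews related work and Section III presents the model. Sections IV and V treat one and several supplementary technologies respectively, and Section VI concludes. All proofs are in the Appendix.

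## II. Related Work

### A. Adoption and Offloading

The closest work is [1], whose model we adopt. Its analytical results on adoption assume uniform valuations and linear congestion, and it reports similar behavior in simulations of other cases. Lee et al. [2] study the revenue and surplus generated by delayed offloading. Wang and Berry [3] consider bundles that split traffic between two bands in fixed proportions, and show that a monopolist earns no more from such a bundle than from pricing the bands separately. Hao and Duan [4] show that the entry of crowdsourced WiFi can reduce all users' payoffs. Chau, Wang and Chiu [5] ask when separately priced congestible classes raise profit and welfare.

Our question differs in that it concerns the largest possible decrease in the number of users served. We know of no earlier worst-case bound on this decrease under coverage expansion.

### B. Worst-Case Congestion Bounds

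The effect resembles Braess's paradox. Its severity is usually measured by the latency of a fixed demand [6], and structural conditions are known that exclude it [7]. Here demand is elastic, users value quality differently, and a monopolist resets its prices.

Our aim of one exact bound for each family of cost functions follows Roughgarden [8], and the parameter $\beta$ in Theorem 2 is that of Correa, Schulz and Stier-Moses [9]. The preliminary Propositions 1 and 2 use standard tools: nonatomic equilibrium existence [10], virtual valuations [11], [12], and marginal-cost pricing [13]. The constant in Theorem 1 is the one in Kantorovich's inequality [14]. Our contribution is the adoption bounds and the markets that match them.

## III. Technology Adoption Model

### A. User Choices

Users are indexed by $x\in[0,1]$, and user $x$ has valuation $\theta=P(x)\in[0,1]$. We assume that $P$ is continuous and strictly decreasing and that $xP(x)$ has a continuous derivative $\varphi(x)$, the *virtual valuation*. The distribution is *regular* if $\varphi$ is strictly decreasing. The uniform distribution is regular, with $\varphi(x)=1-2x$. We ignore sets of users of measure zero.

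Technologies $1,\dots,n$ have qualities $0<q_1<\dots<q_n$, and $r=q_n/q_1$. Their coverage areas are *nested*, with coverage factors $1=\eta_1\ge\dots\ge\eta_n\ge\eta_{n+1}=0$. *Zone $k$* is the area in which exactly Technologies $1,\dots,k$ are available. It carries a fraction $\zeta_k=\eta_k-\eta_{k+1}$ of each user's traffic, which we call its weight.

An *expansion* replaces $\eta$ by a coverage vector $\eta'\ge\eta$. Summation by parts gives

$$\sum_k\zeta_kf_k\le\sum_k\zeta'_kf_k\qquad\text{whenever } f_1\le\dots\le f_n.\tag{1}$$

A *plan* is a set $S$ of technologies that contains Technology 1. The WSP sets a flat price $p_S$ for each plan. In each zone, a subscriber uses the highest-quality available technology in her plan, and so sends some fraction $a_i^S$ of her traffic to Technology $i$. Her utility is

$$\sum_i a_i^S\big(\theta q_i-d_i(\ell_i)\big)-p_S,\tag{2}$$

where $\ell_i$ is the total load on Technology $i$ and $d_i$ is the congestion cost. Non-adoption has utility zero. An *equilibrium* is an allocation of users to options in which each user's choice is optimal at the resulting loads. *Total adoption* is $z=\sum_i\ell_i$.

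We assume that $\ell\, d_i(\ell)=C_i(\ell)=\int_0^\ell c_i$, where the *marginal cost* $c_i$ is continuous and strictly increasing on $[0,\infty)$ and $c_i(0)=d_i(0)=0$. Then $d_i$ is also continuous and strictly increasing. Congestion is *linear* if $d_i(\ell)=\gamma_i\ell$. With $n=2$, uniform valuations and linear congestion, this is exactly the model analyzed in [1].

### B. Equilibria and Optimal Prices

It is convenient to generalize (2). An *adoption game* has users $x\in[0,L]$, a bounded measurable type $\tau(x)$ in place of $\theta$, and continuous, strictly increasing costs $\kappa_i$ in place of $d_i$. Ties among the qualities are allowed.

**Proposition 1.** Every adoption game has an equilibrium. Its equilibrium loads are unique and depend continuously on the qualities and on $\tau\in L^1$.

The *virtual game* has types $\varphi$, costs $c_i$ and zero prices.

**Proposition 2.** For a regular distribution, the revenue-maximizing outcomes are exactly the equilibria of the virtual game. An expansion never decreases the maximum revenue.

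Total adoption at the revenue-maximizing prices is therefore well defined, and we denote it by $z^*(\eta)$. The second statement extends the optimality of full coverage found in [1, Prop. 4]. It also shows that revenue alone never deters the WSP from an expansion that loses subscribers.

Our examples are easiest to describe with step-function types. A family $\mathcal C$ of marginal costs is *scale-invariant* if, together with $c$, it contains $\ell\mapsto ac(b\ell)$ for all $a,b>0$. A *test market* is an adoption game with zero prices, costs in $\mathcal C$, qualities $1=q_1\le\dots\le q_n=r$, and a positive nonincreasing step function $\tau$.

**Proposition 3.** Let $\mathcal C$ be scale-invariant, and suppose that a test market has total adoption $z$ at $\eta$ and $z'>0$ at $\eta'$. Then there are markets with regular valuations, quality ratio $r$ and marginal costs in $\mathcal C$ in which $z^*(\eta)/z^*(\eta')$ is arbitrarily close to $z/z'$. If $\tau\equiv1$ and $z,z'<L$, any prescribed regular distribution can be used.

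## IV. Losses with One Supplementary Technology

In this section $n=2$ and $\eta$ denotes $\eta_2$. The base plan costs $p$ and the bundle costs $p+\Delta$. We first extend to general types and costs an observation of [1]: adoption can fall only when nobody buys the base plan alone.

**Proposition 4.** Consider an adoption game with $\tau$ continuous and strictly decreasing and $\Delta\ge0$. Let $u$ and $v$ be its loads at coverage $\eta$ and $\eta'\ge\eta$, and suppose that the totals satisfy $z>z'$. Then $\eta>0$, $u_1\ge v_1$, and every adopter at coverage $\eta$ takes the bundle.

### A. Revenue-Maximizing Prices

**Theorem 1.** For regular valuations, linear congestion and $\eta\le\eta'$,

$$\frac{z^*(\eta)}{z^*(\eta')}\le\frac{1-\eta+\eta r}{(1-\eta+\eta\sqrt r)^2}\le\frac{(1+\sqrt r)^2}{4\sqrt r}.\tag{3}$$

For every regular distribution and every $\eta\in(0,1)$, the first bound is approached with $\eta'=1$ and suitable $\gamma_1,\gamma_2$. The second bound is an equality at $\eta=1/(1+\sqrt r)$.

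When coverage is limited, the WSP can put more traffic on Technology 2 only by signing up more subscribers. It accepts extra congestion on Technology 1 in order to do so. Wider coverage lets it fill Technology 2 with fewer subscribers, and it prices out the rest. The initial overloading must be paid for by Technology 2's quality advantage, which is why $r$ limits the loss.

### B. Fixed Prices

**Result 1.** *At fixed prices, adoption can fall in inverse proportion to coverage, but no faster.*

Fix $p$ and $\Delta\ge0$, and let $0<\eta\le\eta'$. For any valuations and congestion costs allowed in Section III, regular or not, total adoption satisfies

$$\eta\,z(\eta)\le\eta'z(\eta').$$

For every $r>1$, the ratio $z(\eta)/z(\eta')$ can approach $\eta'/\eta$ with uniform valuations and linear congestion.

## V. Losses with Several Supplementary Technologies

### A. The Exact Worst Case

A second supplementary technology already breaks the bound (3).

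**Result 2.** *Three technologies allow larger losses than two, even for uniform valuations.*

For $n=3$, linear congestion and any regular distribution, the supremum of $z^*(\eta)/z^*(\eta')$ over markets with quality ratio $r$ and their expansions is at least $(1+\sqrt r)/2$.

One might expect such losses to compound as technologies are added. We now show where they stop. For a nonempty scale-invariant family $\mathcal C$, let $\mathcal C_1=\{c\in\mathcal C:c(1)=1\}$. Let $h$ be the greatest convex function on $[0,\infty)$ such that $h(s)\le sc(s)$ for all $c\in\mathcal C_1$ and $s\ge0$. Define

$$\beta=\sup_{c\in\mathcal C_1,\ s\ge0}s\big(1-c(s)\big),\qquad X=\sup\{y\ge0:\ h(y)-y<(r-1)\beta\}.\tag{4}$$

**Theorem 2.** Fix $r>1$ and $\mathcal C$. Consider all markets with any number of technologies, nested coverage areas, quality ratio $r$, regular valuations and marginal costs in $\mathcal C$. Over these markets and their expansions,

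$$\sup\frac{z^*(\eta)}{z^*(\eta')}=1+X,$$

where both sides may be infinite. In particular, the values in Table I hold.

**Table I. Worst-case factors in Theorem 2.**

| Congestion | $1+X$ |
|---|---|
| Linear | $(3+\sqrt r)/2$ |
| $d_i(\ell)=\gamma_i\ell^\alpha$, for a fixed $\alpha>0$ | $1+X$, where $X>1$ solves $X^{1+\alpha}-X=(r-1)\alpha(1+\alpha)^{-1-1/\alpha}$ |
| Convex marginal costs, $r\le3$ | $2+r/3$ |
| Convex marginal costs, $r\ge3$ | $(3+\sqrt{4r-3})/2$ |

The last two rows also give upper bounds for the queueing model in [1, Appendix B], whose marginal cost on $[0,1]$ is the convex function $-R_i\log(1-\nu_i\ell)$.

The terms $X$ and $1$ have different origins. The term $X$ comes from the overloading behind Theorem 1. It is strengthened by a nearly uncongested intermediate technology that carries much of the traffic before the expansion. The term $1$ comes from high-valuation users. Before the expansion, almost all of their traffic goes to heavily congested networks of slightly higher quality, which other users avoid. Afterwards they move onto the networks that the other users relied on, and displace nearly all of them.

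### B. Irregular Valuations and Non-Nested Coverage

If coverage areas are not nested, the rule of using the best available technology in one's plan still determines the fractions $a_i^S$.

**Result 3.** *Neither regularity nor nesting can be dropped.*

Fix $r>1$ and assume linear congestion. An expansion can reduce revenue-maximizing adoption by an arbitrarily large factor in each of the following cases:

(a) $n=2$, and the valuation distribution need not be regular;

(b) $n=3$, valuations are uniform, and the coverage areas need not be nested.

## VI. Conclusion

We have determined how far the adoption losses identified in [1] can go. Under regular valuations, linear congestion and revenue-maximizing prices, a quality ratio of two allows a loss of just under 3% with one supplementary technology. With many nested technologies, it allows a loss of just under 55%.

These are worst-case figures. The lower bound in Theorem 2 uses many technologies, very unequal congestion costs and widely dispersed valuations. We have not determined the exact factor for a fixed $n\ge3$, or for many technologies under a fixed distribution. For linear congestion, Result 2 and Theorem 2 place both factors between $(1+\sqrt r)/2$ and $(3+\sqrt r)/2$.

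## Appendix: Proofs

We call the equilibria before and after an expansion *old* and *new*. Their loads are $u$ and $v$, and their totals are $z$ and $z'$. We write $a_i(x)$ for user $x$'s traffic fractions, which are zero for non-adopters, and set $Q(x)=\sum_i a_i(x)q_i$. Two facts are used throughout.

**(F1)** If $\tau$ is continuous and strictly decreasing, then so is the utility of each plan as a function of $x$. Hence the adopters form the interval $[0,z]$, and every $x<z$ has positive utility. If $z<L$, every plan gives user $z$ utility at most zero.

**(F2)** Call $\tau(x)q_i-\kappa_i(\ell_i)$ the *net value* of Technology $i$ to user $x$. At zero prices, a plan is best among all plans exactly when it uses an available technology of greatest net value in each zone of positive weight. Indeed, one plan attains all these maxima at once: it contains each technology whose net value exceeds those of all lower technologies.

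### A. Proposition 1

Schmeidler [10] proves that a game with an atomless population and finitely many actions has a pure equilibrium, provided that payoffs are measurable in the player and depend on the other players only through the mass choosing each action, continuously. This gives existence.

Take equilibria of two games that differ only in $(\tau,q)$ and $(\tilde\tau,\tilde q)$. In each game, a user weakly prefers her choice there to her choice in the other game. Adding the two inequalities cancels the prices. Integrating over users and using $|a_i-\tilde a_i|\le1$ gives

$$\sum_i(\ell_i-\tilde\ell_i)\big(\kappa_i(\ell_i)-\kappa_i(\tilde\ell_i)\big)\le\sum_i\int_0^L|\tau q_i-\tilde\tau\tilde q_i|\,dx.$$

Since each $\kappa_i$ is strictly increasing, uniqueness and continuity follow. ∎

### B. Proposition 2

At any prices, a user's optimal utility is convex in $\theta$, with subgradient $Q$. So in equilibrium $Q$ is nonincreasing in $x$, and user $x$ has utility $U(x)=U(1)-\int_x^1Q\,dP$, where $U(1)\ge0$. Revenue equals $\int_0^1(PQ-U)\,dx-\sum_iC_i(\ell_i)$. Integrating by parts, this is $J-U(1)$, where

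$$J=\int_0^1\varphi Q\,dx-\sum_iC_i(\ell_i).\tag{5}$$

Conversely, take any allocation with nonincreasing $Q$, and define $U$ by the same formula with $U(1)=0$. The function $PQ-U$ is constant wherever $Q$ is constant, and it vanishes where $Q=0$. Price each plan in use so that its price plus its congestion cost equals this constant, and price the other plans prohibitively. By copying user $\tilde x$, user $x$ then obtains

$$U(\tilde x)+\big(P(x)-P(\tilde x)\big)Q(\tilde x)\le U(x).$$

Also $U\ge0$. The allocation is therefore an equilibrium with revenue $J$. Thus, with or without regularity, the WSP maximizes $J$ over allocations with nonincreasing $Q$.

Now take an equilibrium of the virtual game, with loads $v$ and value $J^*$. Convexity of $C_i$ shows that every allocation satisfies

$$J\le\int_0^1\sum_ia_i(x)\big(\varphi(x)q_i-c_i(v_i)\big)dx+\sum_i\big(v_ic_i(v_i)-C_i(v_i)\big)\le J^*.\tag{6}$$

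By strict convexity, equality holds throughout exactly when the allocation has loads $v$ and is an equilibrium of the virtual game. Under regularity, such equilibria have nonincreasing $Q$. This proves the first claim, and it does not use nesting.

For the second claim, let $v$ be the new loads. By (F2) and (1), at the fixed costs $c_i(v_i)$, each user's best plan under $\eta'$ is at least as good as every plan under $\eta$. So (6) also holds for allocations under $\eta$. ∎

### C. Proposition 3

Perturb the intermediate qualities to make all qualities distinct. Approximate $\tau$ in $L^1$ by a positive, continuous, strictly decreasing function $\tilde\tau$. By Proposition 1, both totals change arbitrarily little. Set

$$\varphi(x)=\frac{\tilde\tau(Lx)}{\tilde\tau(0)},\qquad P(x)=\frac1x\int_0^x\varphi,$$

and use the marginal costs $c_i(L\ell)/\tilde\tau(0)$. This is a regular market whose virtual game is a rescaling of the perturbed game, so Proposition 2 applies.

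If $\tau\equiv1$ and $\varphi$ is prescribed, take $\tilde\tau(x)=\varphi(\epsilon x)/\varphi(0)$, noting that $\varphi(0)=P(0)>0$. This tends to 1 uniformly on $[0,L]$ as $\epsilon\to0$. For small $\epsilon$, both totals remain below $L$. By (F1), the users in $(L,1/\epsilon]$ can then be added as non-adopters. Rescale as before, with $1/\epsilon$ in place of $L$. ∎

### D. Proposition 4

Suppose that $u_1<v_1$. Then $u_2>v_2$, so $\eta>0$. A user weakly prefers the bundle to the base plan exactly when

$$\tau(x)(q_2-q_1)\ge\kappa_2(\ell_2)-\kappa_1(\ell_1)+\Delta/\eta.$$

The right side is strictly smaller in the new equilibrium. So every old bundle user strictly prefers the bundle to the base plan there.

The old bundle users form $[0,u_2/\eta]$, and the new ones form the shorter interval $[0,v_2/\eta']$. Users just beyond $v_2/\eta'$ must therefore be new non-adopters, so $z'=v_2/\eta'$. But then

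$$v_1=(1-\eta')z'\le(1-\eta)z\le u_1,$$

a contradiction. Hence $u_1\ge v_1$.

By (F1), users in $(z',z)$ get negative utility from the base plan in the new equilibrium, and hence also in the old one. They are old adopters, so they strictly prefer the bundle to the base plan in the old equilibrium. The same is then true of all higher types. Since $\Delta\ge0$, this also forces $\eta>0$. ∎

### E. Theorem 1

**Upper bound.** We work in the virtual game and assume $z>z'$. Here $z'>0$, since users near 0 would adopt at zero loads. Also $\varphi(z')>0$ by (F1). Dividing all utilities by $\varphi(z')q_1$, we may assume that user $z'$ has type 1 and that $(q_1,q_2)=(1,r)$.

Write $c_i(\ell)=g_i\ell$ and $a=(1-\eta,\eta)$. By Proposition 4, $u=za$. User $z'$ has positive utility from the old bundle, so

$$z\sum_ia_i^2g_i<1-\eta+\eta r.\tag{7}$$

Let $e_i=q_i-g_iv_i$ and $a'=(1-\eta',\eta')$. By (F1), $e_1\le0$ and $\sum_ia_i'e_i\le0$. In particular, $v_1>0$. We claim that $v_2>0$ and that

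$$\sum_i a_i^2e_i/v_i\le0.\tag{8}$$

Both claims are immediate if $e_2\le0$. If $e_2>0$, every new adopter takes the bundle, so $v=z'a'$ and $v_2>0$. Since $a_1\ge a_1'$ and $a_2\le a_2'$,

$$z'\sum_i\frac{a_i^2e_i}{v_i}=\sum_i\Big(\frac{a_i}{a_i'}\Big)^2a_i'e_i\le\sum_ia_i'e_i\le0.$$

Let $w=1-\eta+\eta\sqrt r$. From (8) and the Cauchy–Schwarz inequality,

$$\sum_ia_i^2g_i=\sum_i\frac{a_i^2(q_i-e_i)}{v_i}\ge\sum_i\frac{a_i^2q_i}{v_i}\ge\frac{w^2}{z'}.$$

Together with (7), this is the first bound in (3).

For the second bound, note that $1-\eta+\eta r=(1+\sqrt r)w-\sqrt r$. The ratio of this expression to $w^2$ is largest at $w=2\sqrt r/(1+\sqrt r)$, that is, at $\eta=1/(1+\sqrt r)$. There it takes the stated value.

**Tightness.** Take a test market with $\tau\equiv1$ and $L$ large. Let $v_i=a_i\sqrt{q_i}/w$ and $g_i=q_i/v_i$. At full coverage, the loads $v$ make both net values zero, so $z'=v_1+v_2=1$.

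At coverage $\eta$, let a mass $z=(1-\eta+\eta r)/w^2$ take the bundle. Its utility is zero, because $\sum_ia_i^2g_i=w^2$. The base plan has utility $1-wz\le0$. This is therefore an equilibrium, and Proposition 3 applies. ∎

### F. Result 1

Suppose that $\eta z>\eta'z'$. Then $z>z'$, and Proposition 4 gives $u_1\ge v_1$ and $u_2=\eta z>\eta'z'\ge v_2$. Let $e_i=P(z')q_i-d_i(v_i)$. User $z'$ has positive utility from the old bundle, and neither new load exceeds the old one. Hence

$$(1-\eta)e_1+\eta e_2>p+\Delta.$$

The left side is a convex combination of $e_1$ and $(1-\eta')e_1+\eta'e_2$. By (F1), these are at most $p$ and $p+\Delta$ respectively, a contradiction.

For tightness, take uniform valuations, linear congestion, $p=q_1$ and $\Delta=0$. Nobody takes the base plan, and

$$z(\eta)=\frac{\eta(q_2-q_1)}{(1-\eta)q_1+\eta q_2+(1-\eta)^2\gamma_1+\eta^2\gamma_2}.$$

Thus $z(\eta)/z(\eta')\to\eta'/\eta$ as $\gamma_2\to\infty$. ∎

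### G. Result 2

Fix $1<y<(1+\sqrt r)/2$, so that $y^2-y<(r-1)/4$. Take a test market with $\tau\equiv1$, $L=y+1$, qualities $(1,1,r)$, and costs

$$c_1(\ell)=\ell/\epsilon^2,\qquad c_2(\ell)=g\ell,\qquad c_3(\ell)=(r-1)\ell/(1-\epsilon).$$

Keep $\eta_2=1-\epsilon$, and expand $\eta_3$ from $(1-\epsilon)/(2y)$ to $1-\epsilon$.

After the expansion, let a unit mass take the plan $\{1,2,3\}$. The net values are $(1-1/\epsilon,\,1,\,1)$, and the plan has utility zero. By (F2), this is an equilibrium, so $z'=1$.

Before the expansion, let a mass $y$ take the same plan. The net values are $(1-y/\epsilon,\ 1-g\zeta_2y,\ (r+1)/2)$, where $\zeta_2=(1-\epsilon)(1-1/(2y))$. The plan has utility

$$1-y+\frac{(1-\epsilon)(r-1)}{4y}-g\zeta_2^2y.$$

For small $\epsilon$, some $g>0$ makes this zero, and $g$ stays bounded as $\epsilon\to0$. The net values are then increasing, so (F2) gives $z=y$. Now apply Proposition 3. ∎

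### H. Theorem 2

We have $0<\beta\le1$. The functions $0$ and $s-\beta$ are convex and lie below $sc(s)$ for every $c\in\mathcal C_1$, so

$$h(s)\ge0,\qquad s-h(s)\le\beta.\tag{9}$$

Also $h(0)=0$ and $h(1)\le1$. Hence $h$ is nondecreasing, the set in (4) is an interval starting at 0, and $X>1$.

**Upper bound.** We work in the virtual game and assume $z>z'$. As in Theorem 1, $z'>0$, and we normalize so that user $z'$ has type 1 and all qualities lie in $[1,r]$. Let

$$y=\frac{z-z'}{z'},\qquad D=(r-1)\beta+y-h(y).$$

It suffices to prove that $D>0$, since then $y\le X$. Suppose instead that $D\le0$, so that $h(y)\ge y$.

*Step 1: the users who stay.* Let $e_i=q_i-c_i(v_i)$ and $E_k=\max_{i\le k}e_i$. Then $E_k$ is nondecreasing in $k$, and $e_k\le E_k\le q_k$.

Every new adopter has a type $t\ge1$. Suppose that she uses Technology $i$ in a zone $k$ of positive weight. By (F2),

$$e_j\le e_i-(t-1)(q_j-q_i)\le e_i\qquad\text{for } i<j\le k,$$

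so $E_i=E_k$. Summing over zones and adopters gives, for every function $f$,

$$\sum_iv_if(E_i)=z'\sum_k\zeta_k'f(E_k).\tag{10}$$

By (F1) and (F2), $\sum_k\zeta_k'E_k\le0$. Therefore

$$\sum_iv_iE_i\le0.\tag{11}$$

*Step 2: the users who leave.* Let $\mu_i\le u_i$ be the old load on Technology $i$ due to the users in $(z',z)$. These users have mass $yz'$, types at most 1, and positive old utilities. Thus

$$\sum_i\mu_i\big(q_i-c_i(\mu_i)\big)>0.\tag{12}$$

In zone $k$ they use only technologies $i\le k$. For every nondecreasing function $\psi$, (1) and (10) therefore give

$$\sum_i\mu_i\psi(E_i)\le yz'\sum_k\zeta_k\psi(E_k)\le yz'\sum_k\zeta_k'\psi(E_k)=y\sum_iv_i\psi(E_i).\tag{13}$$

*Step 3: an inequality for each technology.* Let $\sigma\ge0$ be a subgradient of $h$ at $y$, and choose the nondecreasing function

$$\psi(E)=\begin{cases}E,&E\ge1,\\ 1+\sigma(E-1),&E\le1.\end{cases}$$

Dropping the index $i$, we claim that

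$$\mu\big(q-c(\mu)\big)\le\psi(E)(\mu-yv)+h(y)Ev+Dv.\tag{14}$$

If $v=0$, then $E=q\ge1$. The right side is then $q\mu$, and (14) holds.

If $v>0$, put $s=\mu/v$. The function $\ell\mapsto c(v\ell)/c(v)$ belongs to $\mathcal C_1$, so $sc(sv)\ge h(s)c(v)\ge h(s)(q-E)$. The left side of (14), divided by $v$, is thus at most

$$A=qs-(q-E)h(s).$$

If $E\ge1$, then $0\le q-E\le r-1$. Using (9) and $h(y)\ge y$,

$$A=Es+(q-E)\big(s-h(s)\big)\le Es+(r-1)\beta+(E-1)\big(h(y)-y\big).$$

If $E\le1$, then (9) and the subgradient inequality give

$$\begin{aligned}A&=s+(q-1)\big(s-h(s)\big)-(1-E)h(s)\\&\le s+(r-1)\beta-(1-E)\big(h(y)+\sigma(s-y)\big).\end{aligned}$$

In each case the last expression equals $\psi(E)(s-y)+h(y)E+D$. This proves (14).

Now sum (14) over the technologies. The left side is positive by (12). The right side is at most $Dz'\le0$ by (11) and (13). This contradiction proves the upper bound.

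**Lower bound.** Fix $1<y<X$. By Proposition 3, it suffices to build test markets in which $z=1+y$ and $z'$ is arbitrarily close to 1.

*Step 1: the cost shapes.* By (4), there are $c_\star\in\mathcal C_1$ and $s_\star\in(0,1)$ such that $b=s_\star(1-c_\star(s_\star))$ satisfies $h(y)<y+(r-1)b$. In one dimension, the greatest convex minorant is the infimum over two-point convex combinations. So there are $f_1,f_2\in\mathcal C_1$, $t_1\ge y\ge t_2\ge0$ and $\lambda\in[0,1]$ such that $\lambda t_1+(1-\lambda)t_2=y$ and

$$\bar h:=\lambda t_1f_1(t_1)+(1-\lambda)t_2f_2(t_2)<y+(r-1)b.\tag{15}$$

By continuity, we may assume that $t_2>0$. We may also assume that $f_1(t_1)\ge f_2(t_2)$. Otherwise, replacing both pairs by $(f_1,y)$ does not increase $\bar h$.

For a large integer $m$, let $(g_j,s_j)=(f_1,t_1)$ for $1\le j\le\lceil\lambda m\rceil$, and let $(g_j,s_j)=(f_2,t_2)$ for the remaining $j\le m$. Then $g_j(s_j)$ is nonincreasing in $j$ and at least $f_2(t_2)>0$. Moreover,

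$$s_1+\dots+s_j\ge jy\ \text{ for all } j,\qquad \frac1m\sum_js_jg_j(s_j)\to\bar h\ \text{ as } m\to\infty.\tag{16}$$

*Step 2: the market.* We use $4m$ technologies, in increasing order of quality:

$$B_1,B_1^+,\dots,B_m,B_m^+,\ F,\ G_1,G_1^+,\dots,G_{m-1},G_{m-1}^+,G_m.$$

Let $\delta=1/(2m)$. The qualities increase strictly from 1 to $r$. They lie in $[1,1+\delta]$ up to and including $F$, and in $[r-\delta,r]$ afterwards. We call the technologies marked $+$ *premium*, and name each zone after its highest technology. Table II gives the costs and weights, where $\omega=(m-1)/m^2$ and $\Lambda$ is large.

**Table II. The lower-bound market.**

| Technology | Cost at load $\ell$ | Old zone weight | New zone weight |
|---|---|---|---|
| $B_j$ | $(m+1)\,g_j(m^2\ell)$ | $1/m^2$ if $j=1$, otherwise $0$ | $1/m^2$ |
| $B_j^+$ | $\Lambda c_\star(\ell)$ | $s_j/(ym^2)$ | $0$ |
| $F$ | $c_\star(\ell)/m$ | the remainder | $0$ |
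| $G_j$ | $(r-1)\,c_\star(\ell/\omega)$ | $0$ | $\omega$ |
| $G_j^+$ | $\Lambda c_\star(\ell)$ | $s_\star\omega/y$ | $0$ |

The new weights sum to 1. The old weight of zone $F$ tends to $1-s_\star/y>0$ as $m\to\infty$. No coverage factor decreases:

- The zones below $B_j^+$ have total old weight at least $j/m^2$, by (16), and total new weight exactly $j/m^2$. The same holds for the zones below the next technology, $B_{j+1}$ or $F$.
- Technologies $G_j$ and $G_j^+$ have old coverage $(m-j)s_\star\omega/y$ and new coverage at least $(m-j)\omega$.

The population consists of a unit mass of *high* users of type $H$ and a mass $y$ of *low* users of type 1. We choose $m$ first, then $\Lambda$, and then $H$. We take $H$ so large that, at all loads in $[0,1+y]$, a high user's net values are positive and strictly increasing in quality. By (F2), all high users then adopt and use the highest technology in every zone of positive weight.

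*Step 3: before the expansion.* Let every low user take the plan consisting of all non-premium technologies. She uses $B_1$ in zone $B_1$, $B_j$ in zone $B_j^+$, $F$ in zone $F$, and $G_j$ in zone $G_j^+$. The resulting costs are:

- $(m+1)g_1(1+y+s_1)$ on $B_1$;
- $(m+1)g_j(s_j)$ on $B_j$, for $j\ge2$;
- at most $c_\star(1+y)/m$ on $F$;
- $(r-1)c_\star(s_\star)<r-1$ on $G_j$, for $j<m$.

For large $m$, a low user's net values therefore increase along $B_1,\dots,B_m,F,G_1,\dots,G_{m-1}$. Technology $G_m$ has no coverage. Each premium technology carries a positive load from high users, so for large $\Lambda$ its net value is below that of $B_1$. By (F2), the proposed plan is a best plan.

The cost incurred on $B_1$ contributes $O(1/m)$ to the plan's utility. By (16), as $m\to\infty$ this utility tends to

$$1+\frac{s_\star}{y}(r-1)\big(1-c_\star(s_\star)\big)-\frac{\bar h}{y}=\frac{y+(r-1)b-\bar h}{y},$$

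which is positive by (15). The utility does not depend on $\Lambda$ or $H$. For a fixed large $m$, we thus have an equilibrium with $z=1+y$.

*Step 4: after the expansion.* Take any equilibrium. Let $y'$ be the mass of low adopters, and let $\xi$ be their total traffic on premium technologies.

High users alone put load $1/m^2$ on each $B_j$ and load $\omega$ on each $G_j$. So a low user's net value is at most $\delta-m$ on each $B_j$, at most $1+\delta$ on $F$ and on each $G_j$, and at most $r$ on each premium technology. The zones $B_j$ have total weight $1/m$, and neither $F$ nor any $G_j$ is available in them. Summing the nonnegative utilities of the low adopters gives

$$0\le y'\Big[\frac{\delta-m}{m}+\Big(1-\frac1m\Big)(1+\delta)\Big]+(r+m)\xi=-\frac{y'}{2m}+(r+m)\xi.\tag{17}$$

By (F2), a premium technology that carries traffic from low users has net value at least that of $B_1$. Its load $\ell$ therefore satisfies

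$$\Lambda c_\star(\ell)\le r+(m+1)\,g_1\big(m^2(1+y)\big).$$

The right side does not depend on $\Lambda$ or $H$. Hence $\xi\to0$ as $\Lambda\to\infty$, and (17) gives $z'=1+y'\to1$. This proves the lower bound.

**Table I.** For $d_i(\ell)=\gamma_i\ell^\alpha$, the set $\mathcal C_1$ contains only $s^\alpha$. So $h(s)=s^{1+\alpha}$ and $\beta=\alpha(1+\alpha)^{-1-1/\alpha}$. For $\alpha=1$, this gives $X^2-X=(r-1)/4$, that is, $X=(1+\sqrt r)/2$.

For convex marginal costs, the infimum of $sc(s)$ over $\mathcal C_1$ is $0$ for $s<1$, as high powers show. For $s\ge1$ it is $s^2$, by convexity. Hence $\beta=1$, and $h(s)$ equals $0$ on $[0,1]$, $4(s-1)$ on $[1,2]$, and $s^2$ on $[2,\infty)$. Solving $h(X)-X=r-1$ gives the last two rows. ∎

### I. Result 3

**(a)** Let $(q_1,q_2)=(1,r)$, and fix a small $\epsilon>0$. Choose a smooth, strictly decreasing $P_0:[0,1]\to[0,1/2]$ that lies below the hyperbola $\epsilon/(4x)$ and touches it exactly at $x=\epsilon$ and $x=1/2$. Then $R(x)=xP_0(x)$ is maximized exactly at these two points.

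For small $\delta>0$, take $P=P_0+\delta$ and $d_i(\ell)=3\delta q_i\ell$. With total adoption $z$ and bundle adoption $b\le z$, the loads are $(z-\eta b,\ \eta b)$, and (5) becomes

$$J=R(z)+\eta(r-1)R(b)+\delta W,\qquad W=\sum_iq_i\ell_i(1-3\ell_i).$$

Fix $\eta>0$ and let $\delta\to0$. Every limit point of maximizers $(z,b)$ maximizes the first two terms, and maximizes $W$ subject to doing so. It is therefore whichever of

$$(\epsilon,\epsilon),\qquad(1/2,\epsilon),\qquad(1/2,1/2)$$

has the largest $W$. As $\epsilon\to0$, these three values of $W$ tend to $0$, $-1/4$ and $(1+r)/16$ when $\eta=1/2$. They tend to $0$, $-1/4$ and $-r/4$ when $\eta=1$.

So for small $\epsilon$, expanding coverage from $1/2$ to $1$ divides adoption by a factor that tends to $1/(2\epsilon)$ as $\delta\to0$.

**(b)** Let $q_1=1$ and $q_3=r$. Technology 2 covers an area of weight $1-\epsilon$. Technology 3 initially covers the complement of that area, and then expands to full coverage. Take

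$$c_1(\ell)=\ell/\epsilon^4,\qquad c_2(\ell)=\ell,\qquad c_3(\ell)=\ell/\epsilon^2.$$

The first claim of Proposition 2 does not use nesting, so we may work in the virtual game.

Before the expansion, $u_2\le z$ and $u_3\le\epsilon z$. The plan $\{1,2,3\}$ never uses Technology 1, so its cost is at most $2z$. If $z<1/4$, this plan would give user $z$ utility at least $(1-2z)-2z>0$, contradicting (F1). Hence $z\ge1/4$.

After the expansion, each adopter either sends all of her traffic to Technology 3 or sends at least a fraction $\epsilon$ to Technology 1. Thus $z'\le v_1/\epsilon+v_3$. Summing the adopters' nonnegative utilities gives

$$rz'\ge\frac{(v_1/\epsilon)^2+v_3^2}{\epsilon^2}\ge\frac{z'^2}{2\epsilon^2}.$$

Therefore $z/z'\ge1/(8r\epsilon^2)$, which is unbounded as $\epsilon\to0$. ∎
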